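# DONSKER'S THEOREM FOR THE MONOTONE FUNCTIONS AND THE LIPSCHITZ FUNCTIONS: A NECESSARY AND SUFFICIENT CONDITION

Claude

*Autonomous unpublished manuscript*

**0. Introduction.** Let $X_1,X_2,\dots$ be independent with common law $\mu$ on a measurable space $E$, and put
$$S_n(f)=n^{-1}\sum_{i=1}^n f(X_i),\qquad \nu_n(f)=n^{1/2}\Big(S_n(f)-\int f\,d\mu\Big).$$
DeHardt (1971) used brackets to study the measures on Euclidean space $E_k$ for which the law of large numbers is uniform over the bounded monotone functions; see also Wright (1981). This paper treats the corresponding question for the central limit theorem,

$$(*)\qquad \nu_n \text{ converges in law in } \ell^\infty(\mathscr M)\text{ to a tight Gaussian process.}$$

For (\*) it is necessary that $\mathscr M$ be *pregaussian*, that is, that the Gaussian process with the covariance of $\nu_1$ have a version with bounded, uniformly continuous paths. By Talagrand (1987) this is a deterministic condition on the $L_2(\mu)$ distances within $\mathscr M$. For general classes it is not sufficient.

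It will be shown to be sufficient when $\mathscr M$ consists of all measurable $f$ with
$$l\le f\le u,\qquad f(x)-f(y)\le c(x,y)\quad (x,y\in E),\tag{1}$$
where $l,u$ are square integrable members of the class and $c$ is countably generated in the sense of Section 1. There is no condition on dimension or smoothness. In particular, (\*) is equivalent to the pregaussian property for

- the monotone functions from $E_k$, or from any countably determined ordered space, into $[0,1]$;
- any countable class of sets closed under finite unions and intersections;
- the 1-Lipschitz functions vanishing at a given point of a separable metric space, when $\mu$ has a second moment.

The result has a finite-sample form which also applies when (\*) fails. For the classes (1), the normalized Rademacher average increases with $n$ up to a universal factor, and is bounded by a universal multiple of its Gaussian counterpart (Theorem 2).

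The equivalence was known for all subsets of a countable set (Durst and Dudley (1980), Borisov (1981)) and for Lipschitz functions on the line (Giné and Zinn (1986)). It also holds in Banach spaces of cotype 2 (Ledoux and Talagrand (1991), Theorem 10.7), but the norms considered here need not have finite cotype. For suitably measurable classes of sets, Giné and Zinn (1984) and Talagrand (1988) characterized (\*) by the pregaussian property together with a random condition: the largest shattered subset of the sample has size $o(n^{1/2})$ in probability. Theorem 4 shows that for countable lattices the second condition follows from the first.

The main step is to construct brackets from a Gaussian bound. A qualitative converse to bracketing, for classes that are Glivenko-Cantelli under every measure, is due to van Handel (2013).

**1. Consequences for $\mathscr M$ and $\mu$ of a Gaussian bound.** Let $\varphi_1,\varphi_2,\dots$ be real measurable functions on $E$, and let
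$$c(x,y)=\sup_i\,[\varphi_i(x)-\varphi_i(y)].$$
Then $c$ vanishes on the diagonal and satisfies the triangle inequality. It need not be symmetric or finite. Let $l\le u$ be square integrable functions satisfying the second condition in (1), and put $h=u-l$. The class $\mathscr M$ of all measurable solutions of (1) will be called a *cost class*. It is closed under maxima and minima. The letter $C$ denotes universal constants.

Let $W$ be the centered Gaussian process with $\mathbb E\,W(f)W(g)=\int fg\,d\mu$. For a class $\mathscr T$, let $G(\mathscr T)$ be the supremum of $\mathbb E\max W(f)$ over its finite subclasses. Put
$$G=G(\mathscr M),\qquad \omega(\delta)=G(\{f-g: f,g\in\mathscr M,\ \|f-g\|_2\le\delta\}).$$
Note that $\|h\|_2\le(2\pi)^{1/2}G$. If $\mathscr M$ is pregaussian then, being bounded in $L_2$, it is totally bounded in $L_2$, with $G<\infty$ and $\omega(\delta)\to0$ as $\delta\to0$.

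**LEMMA 1.** *For a cost class and every $\lambda>0$,*
$$\int h\,d\mu\le 2\lambda\iint [u(x)-l(y)-c(x,y)]_+\,d\mu(x)\,d\mu(y)+112\,G\lambda^{-1/2}.$$
*Here $\mu$ may be any finite measure, $G$ being computed for that measure.*

PROOF. Assume $G<\infty$. Adjoining $u$ and $l$ to the $\varphi_i$ does not change $c$, so let $\varphi_1=u$ and $\varphi_2=l$. Fix $N\ge2$ and put $c_N(x,y)=\max_{i\le N}[\varphi_i(x)-\varphi_i(y)]$. For finite measurable $a,b\ge0$ consider the kernel
$$\kappa(x,y)=[u(x)-a(x)-l(y)-b(y)-c_N(x,y)]_+ .\tag{2}$$
It is at most $h(x)\wedge h(y)$. Call it $\lambda$-*sparse* if all the sets $\{y:\kappa(x,y)>0\}$ and $\{x:\kappa(x,y)>0\}$ have measure at most $1/\lambda$. It will first be shown that a $\lambda$-sparse kernel satisfies
$$\iint\kappa\,d\mu\,d\mu\le 7G\lambda^{-3/2}.\tag{3}$$

Let $\{x_i\}$ be a Poisson sample of intensity $\lambda\mu$, independent of $W$, and condition on it. The sets
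$$D_i=\{y:\kappa(x_i,y)>0,\ \kappa(x_j,y)=0\text{ for all }j\ne i\}$$
are disjoint and have measure at most $1/\lambda$. Put $\psi_i=u(x_i)-a(x_i)-c_N(x_i,\cdot)$. This is a minimum of translates of $\varphi_1,\dots,\varphi_N$, and $\psi_i\le u$. Hence
$$f_I=l\vee\max_{i\in I}\psi_i$$
belongs to $\mathscr M$ for every set $I$ of indices. On $D_i$ one has $\psi_i=l+b+\kappa(x_i,\cdot)$, while $\psi_j\le l+b$ for $j\neq i$. Therefore
$$f_{I\cup\{i\}}-f_{I\setminus\{i\}}\ge\kappa(x_i,\cdot)\quad\text{on }D_i.\tag{4}$$

Disregard the indices with $\mu(D_i)=0$. The variables $Z_i=\mu(D_i)^{-1/2}W(1_{D_i})$ are independent standard normal. Take $I=\{i:Z_i>0\}$. Conditioning $W$ on the $Z_i$, and then using (4) with the other $Z_j$ held fixed, gives
$$G\ge \mathbb E\,W(f_I)=\sum_i\mu(D_i)^{-1/2}\,\mathbb E\Big[Z_i\int_{D_i}f_I\,d\mu\Big]\ge\Big(\frac{\lambda}{2\pi}\Big)^{1/2}\sum_i\int_{D_i}\kappa(x_i,y)\,d\mu(y).$$
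The mean of the last sum over the Poisson sample is
$$\lambda\iint\kappa(x,y)\exp\big(-\lambda\mu\{x':\kappa(x',y)>0\}\big)\,d\mu(x)\,d\mu(y)\ge\frac\lambda e\iint\kappa\,d\mu\,d\mu .$$
Since $e(2\pi)^{1/2}<7$, this proves (3).

Any kernel (2) can be made $\lambda$-sparse. By Markov's inequality it is enough to add $\lambda\int\kappa(x,y)\,d\mu(y)$ to $a(x)$ and $\lambda\int\kappa(x,y)\,d\mu(x)$ to $b(y)$. This increases $\int(a+b)\,d\mu$ by $2\lambda\iint\kappa$.

Start from $a=b=0$, with kernel $\kappa_0$, and perform this operation with $\lambda,4\lambda,16\lambda,\dots$ in turn. By (3), the increasing limits $a,b$ satisfy
$$\int(a+b)\,d\mu\le2\lambda\iint\kappa_0+\sum_{i\ge1}2\cdot4^i\lambda\cdot7G(4^{i-1}\lambda)^{-3/2}=2\lambda\iint\kappa_0+112\,G\lambda^{-1/2}.$$
Again by (3), the limiting kernel vanishes almost everywhere for $\mu\times\mu$.

That kernel is a continuous function of $(\zeta(x),\zeta(y))$, where $\zeta=(\varphi_1,\dots,\varphi_N,a,b)$ is finite almost everywhere. So it vanishes whenever $\zeta(x)$ and $\zeta(y)$ lie in the support of the distribution of $\zeta$. In particular it vanishes at $(x,x)$ for almost every $x$, which says that $h\le a+b$ almost everywhere.

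This proves the lemma with $c_N$ in place of $c$. Let $N\to\infty$ and use dominated convergence. ∎

For $f$ in $\mathscr M$ and a finite set $Y\subset E$, define
$$f_Y^-(y)=l(y)\vee\max_{x\in Y}[f(x)-c(x,y)],\qquad f_Y^+(y)=u(y)\wedge\min_{x\in Y}[f(x)+c(y,x)],$$
and put $h_Y^f=f_Y^+-f_Y^-$. If $g\in\mathscr M$ and $|g-f|\le\tau$ on $Y$, then everywhere
$$f_Y^--\tau\le g\le f_Y^++\tau.\tag{5}$$
Let $q(\lambda)=\sup_{f\in\mathscr M}\mathbb E\int h_Y^f\,d\mu$, where $Y$ is a Poisson sample of intensity $\lambda\mu$.

**LEMMA 2.** *One has $q(\lambda)\le CG\lambda^{-1/2}$. If $\mathscr M$ is pregaussian, then $\lambda^{1/2}q(\lambda)\to0$ as $\lambda\to\infty$.*

PROOF. Fix $f$ and put $c_f(x,y)=c(x,y)-f(x)+f(y)$. This is nonnegative and satisfies the triangle inequality. For $t>0$ let $r_t(y)$ be the largest $s$ such that
$$0\le s\le f(y)-l(y),\qquad \mu\{x:c_f(x,y)<s\}\le t.$$
If $s$ is admissible for $y'$ and $s\ge c_f(y,y')$, then $s-c_f(y,y')$ is admissible for $y$. Thus $r_t(y')\le r_t(y)+c_f(y,y')$, and so $f-r_t\in\mathscr M$.

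Apply Lemma 1 to the cost class $\mathscr M'$ with bounds $f-r_t$ and $f$. Its double integral is
$$\iint[r_t(y)-c_f(x,y)]_+\,d\mu(x)\,d\mu(y)\le t\int r_t\,d\mu.$$
The choice $\lambda=1/(4t)$ gives
$$\int r_t\,d\mu\le C\,G(\mathscr M')\,t^{1/2}\le C\min\{G,\ \omega(\|r_t\|_2)\}\,t^{1/2}.\tag{6}$$
If $G<\infty$, then (6) and $r_t\le h\in L_2$ show that $\|r_t\|_2\to0$ as $t\to0$, uniformly in $f$. In the pregaussian case the right side of (6) is therefore $o(t^{1/2})$, uniformly in $f$.

Now $f-f_Y^-=(f-l)\wedge\min_{x\in Y}c_f(x,\cdot)$. Hence
$$\mathbb E\,(f-f_Y^-)(y)=\int_0^{f(y)-l(y)}e^{-\lambda\mu\{x:\,c_f(x,y)<s\}}\,ds=\int_0^\infty r_t(y)\,\lambda e^{-\lambda t}\,dt.$$
Integrate in $y$ and use (6). The same argument applied to the cost class $-\mathscr M$ bounds $f_Y^+-f$. ∎

Let $\mathscr M_0$ be the countable subclass of functions $l\vee(u\wedge\psi)$, where $\psi$ is formed by finitely many maxima and minima from rational translates of the $\varphi_i$. The next lemma settles the questions of measurability.

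**LEMMA 3.** *Given $f\in\mathscr M$, a finite set $Y$ and $\varepsilon>0$, some $g\in\mathscr M_0$ satisfies $|g-f|<\varepsilon$ on $Y$. If $G<\infty$, one can also require $\|g-f\|_2<\varepsilon$.*

PROOF. On $Y$ the functions $\max_{x\in Y}[f(x)-c_N(x,\cdot)]$ decrease to $f$. This gives the first assertion. For the second, enlarge $Y$ by Lemma 2 so that $\int h_Y^f\,d\mu$ is small. If $|g-f|\le\tau$ on $Y$, then $|g-f|\le h\wedge(h_Y^f+\tau)$ by (5), and this bound is small in $L_2$ when $\tau$ is small. ∎

Fix $n$, and let $K\ge1$ be the least integer with $16^K\ge n$. Let $Y_0$ be empty. Let $Y_1,\dots,Y_K$ be Poisson samples of intensities $16\mu,\dots,16^K\mu$, independent of each other and of the $X_i$. Write $h_k^f$ for $h^f_{Y_k}$, and set
$$Z(f)=12\sum_{k=1}^K3^{K-k}\sum_{x\in Y_k}h_{k-1}^f(x),\qquad p(f)=n^{-1/2}Z(f)+n^{1/2}\int h_K^f\,d\mu .$$
With $q_0=\int h\,d\mu$ and $q_k=q(16^k)$ for $k\geq 1$,
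$$p_n:=\sup_f\mathbb E\,p(f)\le C\sum_{k=0}^K(3/4)^{K-k}\,4^kq_k .$$
It follows from Lemma 2 that
$$p_n\le CG,\qquad\text{and }p_n\to0\text{ if }\mathscr M\text{ is pregaussian.}\tag{7}$$

The next construction records a value only where the preceding sample leaves it uncertain, as in the selective sampling of Cohn, Atlas and Ladner (1994).

**LEMMA 4.** *Fix the $Y_k$ and a finite $\mathscr T\subset\mathscr M$. For every $\tau>0$ there are a partition $\mathscr P_\tau$ of $\mathscr T$ and a function $H_\tau\ge0$, constant on its cells, such that*

(i) *the sum of $e^{-H_\tau}$ over the cells is at most 1;*

(ii) *any two members of the cell of $f$ differ everywhere by at most $h_K^f+2\tau$;*

(iii) *for every $\theta>0$, the sum of $\tau H_\tau(f)$ over $\tau\in\{2^i\theta: i\in\mathbb Z\}$ is at most $Z(f)$.*

PROOF. Partitions $\mathscr P_{k,\tau}$ satisfying (i) are constructed so that members of a cell differ by at most $\tau$ on $Y_k$. For $k=0$ take one cell, with $H=0$.

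For $k\ge1$ start from a cell of $\mathscr P_{k-1,\tau/3}$. At $x\in Y_k$ the values of its members span an interval, of length $o(x)$ say. Cut this interval into $N_x=\max\{1,\lceil o(x)/\tau\rceil\}$ equal parts. Subdivide the cell according to the parts in which these values fall, and add $\sum_x\log N_x$ to $H$. This preserves (i).

By (5), $o(x)\le h_{k-1}^f(x)+2\tau/3$ for every $f$ in the cell. If $N_x>1$, then $o(x)\le3h_{k-1}^f(x)$, so that $N_x\le6h_{k-1}^f(x)/\tau$. Thus $\mathscr P_\tau=\mathscr P_{K,\tau}$ satisfies
$$H_\tau(f)\le\sum_{k=1}^K\sum_{x\in Y_k}\log_+\big(6\cdot3^{K-k}h_{k-1}^f(x)/\tau\big).$$
Along a progression of ratio 2 one has $\sum\tau\log_+(a/\tau)\le2\int_0^a\log(a/s)\,ds=2a$, which gives (iii). Property (ii) follows from (5). ∎

The last lemma uses chaining with truncation, in the manner of Ossiander (1987) and Andersen, Giné, Ossiander and Zinn (1988). The $L_2$ sizes of the brackets are not summed over the levels of the chain.

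**LEMMA 5.** *Let $\mathscr A_j$, $j\ge j_0\ge0$, be successively finer partitions of $\mathscr M_0$ with at most $2^{2^{j+1}}$ cells. Let $\delta_j(f)$ be the $L_2$ diameter of the cell of $f$, and put $\Gamma=\sup_f\sum_{j\ge j_0}2^{j/2}\delta_j(f)$. For every positive $p\ge2p_n$,*
$$\mathbb E\max_{A\in\mathscr A_{j_0}}\ \sup_{f,g\in A}|\nu_n(f-g)|\le C\Big(\Gamma+p+n^{1/2}\int_{\{h>2^{-j_0}p\sqrt n\}}h\,d\mu\Big).$$

PROOF. Choose a representative of each cell of $\mathscr A_{j_0}$, and denote that of the cell of $f$ by $\pi_{j_0}f$. It suffices to bound $\mathbb E\max_{\mathscr T}|\nu_n(f-\pi_{j_0}f)|$ for finite $\mathscr T\subset\mathscr M_0$.

For fixed $X_1,\dots,X_n$, a maximizing $f$ satisfies $p(f)\le p$ with probability at least $\frac12$ over the $Y_k$. At the cost of a factor 2, one may therefore fix the $Y_k$ and assume that $p(f)\le p$ throughout $\mathscr T$. With $\theta=pn^{1/2}$, this gives
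$$Z(f)\le\theta,\qquad \int h_K^f\,d\mu\le pn^{-1/2}.$$

Put $\tau_{j_0}=2^{-j_0}\theta$. For $j>j_0$ let $\tau_j=\tau_j(f)$ be the least $\tau$ of the form $2^i\theta$ such that $\tau\ge4^{-j}\theta$ and $H_\tau(f)\le2^j$. By Lemma 4(iii), $\tau_j\le2^{-j}\theta$, so $\tau_j$ has at most $j+1$ possible values. If $\tau_j>4^{-j}\theta$, then $2^j<H_{\tau_j/2}(f)$. Grouping these indices by the value of $\tau_j$ and using (iii) again yields
$$\sum_{j\ge j_0}2^j\tau_j\le C\theta.\tag{8}$$

For $j>j_0$, put two members of $\mathscr T$ in the same cell of $\mathscr Q_j$ if they share a cell of $\mathscr A_j$ and, for each $j_0<i\le j$, share the value $\tau_i$ and a cell of $\mathscr P_{\tau_i}$. By Lemma 4(i), $\mathscr Q_j$ has at most $\exp(C2^j)$ cells. Once $2^j\ge|\mathscr T|$, replace $\mathscr Q_j$ by the partition into singletons.

Let $\pi_jf$ be a representative of the cell of $f$ in $\mathscr Q_j$. Let $\Delta_j$ be the pointwise maximum minus the pointwise minimum of that cell, and put $\Delta_{j_0}=h$. The $\Delta_j$ decrease. Define
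$$U_j=\{\Delta_i\le3\tau_i\text{ for }j_0\le i\le j\},\qquad V_j=U_{j-1}\setminus U_j .$$
Then
$$f-\pi_{j_0}f=(f-\pi_{j_0}f)1_{E\setminus U_{j_0}}+\sum_{j>j_0}(\pi_jf-\pi_{j-1}f)1_{U_{j-1}}+\sum_{j>j_0}(f-\pi_jf)1_{V_j}.\tag{9}$$
The first term is dominated by $h1_{\{h>3\tau_{j_0}\}}$, and it accounts for the integral in the statement.

The functions $g_j=(\pi_jf-\pi_{j-1}f)1_{U_{j-1}}$ and $\Delta_j1_{V_j}$ depend only on the cell of $f$ in $\mathscr Q_j$. Both are bounded by $3\tau_{j-1}$, and $\|g_j\|_2\le\delta_{j-1}(f)$. Let $s\ge1$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-s}$ the following hold for all $f$ and all $j>j_0$:
$$|\nu_n(g_j)|\le Cs\big(2^{j/2}\delta_{j-1}(f)+n^{-1/2}2^j\tau_{j-1}\big),$$
$$S_n(\Delta_j1_{V_j})\le2\int_{V_j}\Delta_j\,d\mu+Cs\,n^{-1}2^j\tau_{j-1}.$$
By (8), the first sum in (9) then contributes at most $Cs(\Gamma+p)$.

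On $V_j$ one has $3\tau_j<\Delta_j\le h_K^f+2\tau_j$, and hence $\Delta_j\le3h_K^f$. The $V_j$ are disjoint and $|f-\pi_jf|\le\Delta_j$. So the second sum contributes at most
$$9n^{1/2}\int h_K^f\,d\mu+Csp\le (9+Cs)\,p .$$
Integration over $s$ finishes the proof. ∎

**2. Criteria for (\*) for cost classes, monotone functions and Lipschitz functions.** The majorizing measure theorem will be used in the following form (Talagrand (2014), Theorem 2.4.1). If $G(\mathscr T)<\infty$, then $\mathscr T$ has successively finer partitions $\mathscr A_j$, with one cell for $j=0$ and at most $2^{2^j}$ cells for $j\ge1$, such that
$$\sup_{f\in\mathscr T}\sum_{j\ge0}2^{j/2}\delta_j(f)\le C\,G(\mathscr T).\tag{10}$$

**THEOREM 1.** *A cost class satisfies* (\*) *if and only if it is pregaussian.*

PROOF. Only the sufficiency needs proof. Given $\delta>0$, divide $\mathscr M_0$ into finitely many parts of $L_2$ diameter at most $\delta$. Each part $\mathscr T$ has $G(\mathscr T)\le\omega(\delta)$. Apply (10) to each part, and choose $j_0$ so that there are at most $2^{2^{j_0}}$ parts. For $j\ge j_0$ the combined partitions satisfy the hypotheses of Lemma 5, with $\Gamma\le C\omega(\delta)$.

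Fix $p>0$. By (7), $p\ge2p_n$ for large $n$. The last term in Lemma 5 tends to 0 because $h\in L_2$. As $p$ is arbitrary,
$$\limsup_{n\to\infty}\ \mathbb E\max_{A\in\mathscr A_{j_0}}\ \sup_{f,g\in A}|\nu_n(f-g)|\le C\omega(\delta).$$
The right side tends to 0 with $\delta$. Together with the finite-dimensional central limit theorem, this gives (\*) for $\mathscr M_0$ (van der Vaart and Wellner (1996), Theorems 1.5.4 and 1.5.6).

By Lemma 3, for every sample the supremum of $|\nu_n(f-g)|$ over $\|f-g\|_2<\delta$ is the same for $\mathscr M$ as for $\mathscr M_0$. Hence $\nu_n$ is asymptotically equicontinuous on the totally bounded class $\mathscr M$, and (\*) follows. ∎

Let $\varepsilon_i$ be independent symmetric signs, independent of the $X_i$, and put
$$R_n=n^{-1/2}\,\mathbb E\sup_{f\in\mathscr M}\sum_{i=1}^n\varepsilon_if(X_i),\qquad R_\infty=G.$$
The usual symmetrization inequalities, with outer expectation where needed, give
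$$R_n-\int h\,d\mu\le\mathbb E\sup_{f,g\in\mathscr M}\nu_n(f-g)\le4R_n.\tag{11}$$

**THEOREM 2.** *There is a universal constant $C$ such that, for every cost class,*
$$R_m\le CR_n\qquad(1\le m\le n\le\infty).$$
*In particular, $G\le\liminf_nR_n\le\sup_nR_n\le CG$.*

PROOF. The inequality $G\le\liminf R_n$ follows from the finite-dimensional central limit theorem.

For the case $n=\infty$ one may assume $0<G<\infty$. Use Lemma 5 for the sample size $m$, with $j_0=0$, the partitions (10), and $p$ a large multiple of $G$, as (7) permits. The last term in the lemma is at most $\|h\|_2^2/p\le CG$. By (11), $R_m\le CG$.

Now let $n$ be finite. Fix $x_1,\dots,x_n$ and put $V(w)=\sup_f\sum w_if(x_i)$ for $w\in\mathbb R^n$. The vectors $(f(x_i))_{i\le n}$ form a cost class on $\{1,\dots,n\}$, since any vector satisfying the constraints extends to $E$ by the formula for $f_Y^-$. Let $\gamma$ be a standard normal vector and $e_i$ the unit vectors. For independent uniform indices $I_j$, the case already proved gives
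$$\mathbb E\,V\Big(\sum_{j\le N}\varepsilon_je_{I_j}\Big)\le C(N/n)^{1/2}\,\mathbb E\,V(\gamma).$$

Let $v(a)$ be the mean of $V(\sum_{i\in J}\varepsilon_ie_i)$, where $J$ contains each index independently with probability $a$. Take $N$ to be Poisson with mean $-n\log(1-a)$. The set of indices drawn is then distributed as $J$. Given the multiplicities, the coordinates of $\sum\varepsilon_je_{I_j}$ are independent and symmetric, and those drawn have mean absolute value at least 1. Jensen's inequality and the contraction principle yield
$$v(a)\le Ca^{1/2}\,\mathbb E\,V(\gamma)$$
for $a\le\frac12$. The same holds for $a>\frac12$, since $v(a)\le v(1)\le(\pi/2)^{1/2}\mathbb E V(\gamma)$.

Next argue as in the comparison of Gaussian and sign averages under finite cotype (Ledoux and Talagrand (1991), Proposition 9.14). Since $V$ is sublinear,
$$\mathbb E\,V(\gamma)\le\int_0^\infty v\big(P[|\gamma_1|>s]\big)\,ds\le s_0\,v(1)+C\,\mathbb E\,V(\gamma)\int_{s_0}^\infty P[|\gamma_1|>s]^{1/2}\,ds.$$
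For a large universal $s_0$ the last term is at most $\frac12\mathbb E V(\gamma)$. Hence $v(a)\le Ca^{1/2}v(1)$.

Take $a=m/n$ and $x_i=X_i$, and integrate. The set $J$ has at least $m$ elements with probability at least $\frac12$, and $k^{1/2}R_k$ is nonnegative and nondecreasing in $k$. Therefore
$$\tfrac12m^{1/2}R_m\le C(m/n)^{1/2}\,n^{1/2}R_n. \qquad ∎$$

Closure under maxima and minima alone would not suffice for Theorem 2. Let $\mu$ be uniform on the $N$ nodes at levels $1,\dots,L$ of a binary tree, where $L\ge2$. Take the functions $2^{-|v|}1_A(v)$, where $|v|$ is the level of $v$ and $A$ contains all descendants of its members.

For such a function, $N^{1/2}W$ is the sum of $2^{-|v|}Z_v$ over the topmost nodes of $A$, each $Z_v$ being normal with variance at most 2. These weights $2^{-|v|}$ sum to at most 1. Thus $N^{1/2}G\le s+L\max_v\mathbb E(Z_v-s)_+$ for every $s>0$, and so $N^{1/2}G\le C(\log L)^{1/2}$.

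With $n=\lceil N/L\rceil$, a given branch meets the sample with probability at least $1-e^{-1}$. Let $A$ be generated by those topmost sampled nodes whose signs have a positive sum. This shows that $n^{1/2}R_n\ge(1-e^{-1})/2$. Hence $R_n/G\to\infty$ with $L$.

Call a reflexive, transitive relation $\le$ on $E$ a *countably determined order* if there are measurable sets $B_i$ such that $x\le y$ exactly when every $B_i$ containing $x$ contains $y$. The coordinatewise orders of $E_k$ and of $\mathbb R^\infty$ are examples, the $B_i$ being coordinate half-spaces with rational thresholds. Take the $\varphi_i$ to be $0$ and the $1_{B_i}$. Then $c(x,y)$ is 0 if $x\le y$ and 1 otherwise. So the measurable nondecreasing functions into $[0,1]$ form a cost class.

Let $\mathscr U$ be the class of measurable sets with nondecreasing indicator. Let $N_{[\,]}(\varepsilon)$ be the least number of brackets of $L_2$ size at most $\varepsilon$ that cover it. The part played by monotone graphs in DeHardt's criterion is taken here by sets with few comparable pairs. Define
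$$M(t)=\sup\Big\{\mu(D):(\mu\times\mu)\{(x,y)\in D\times D:x\le y\}\le t\,\mu(D)\Big\}.$$

**THEOREM 3.** *Let $\mathscr M$ be the class of all measurable nondecreasing functions from a countably determined ordered space into $[0,1]$, and let $\mu$ be any probability measure.*

(a) (\*) *holds if and only if there is a discrete probability measure $m$ on $\mathscr U$ with*
$$\lim_{\delta\to0}\ \sup_{A\in\mathscr U}\int_0^\delta\Big(\log\frac1{m\{B:\mu(A\triangle B)<\varepsilon^2\}}\Big)^{1/2}d\varepsilon=0.$$

(b) *For $0<t,\varepsilon\le1$,*
$$M(t)\le CGt^{1/2},\qquad \log N_{[\,]}(\varepsilon)\le CG^2\varepsilon^{-2}.$$
*If* (\*) *holds, then $M(t)=o(t^{1/2})$ and $\log N_{[\,]}(\varepsilon)=o(\varepsilon^{-2})$ as $t,\varepsilon\to0$.*

(c) *If $\int_0^1M(t)\,t^{-3/2}\,dt<\infty$, then* (\*) *holds.*

PROOF. By Talagrand (1987), the condition in (a) is equivalent to $\mathscr U$ being pregaussian. That property passes to the closed convex hull of $\mathscr U$, which contains $\mathscr M$. So (a) follows from Theorem 1.

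Let $D$ be a set admitted in the definition of $M(t)$. Lemma 1 for the restriction of $\mu$ to $D$, with $\lambda=1/(4t)$, gives
$$\mu(D)\le CG_D\,t^{1/2},\qquad G_D=G(\{f1_D:f\in\mathscr M\}).$$
By Jensen's inequality, multiplying a class by $1_D$ does not increase $G(\cdot)$. Hence $G_D\le G$. If $\mathscr M$ has a $\delta$-net of $N$ elements, then also $G_D\le\omega(\delta)+(2\mu(D)\log N)^{1/2}$. In the pregaussian case it follows that $G_D\to0$ uniformly as $\mu(D)\to0$. This proves the assertions about $M$ in (b).

Brackets are obtained by asking successively whether chosen points belong to an unknown $A\in\mathscr U$; compare Kleitman and Winston (1982) and Linial and Saks (1985). A positive answer at $x$ decides every point above $x$. A negative answer decides every point below $x$.

Let $D$ be the undecided set. The points $x\in D$ with $\mu\{y\in D:y\ge x\}\le t$ form a set admitted in the definition of $M(t)$. The same is true with the order reversed. So as long as $\mu(D)>2M(t)$, some question removes more than $t$ from $\mu(D)$, whatever the answer.

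Put $m_i=2M(4^{-i})$, so that $m_0=2$. Reducing $\mu(D)$ from at most $m_{i-1}$ to at most $m_i$ takes at most $4^im_{i-1}$ questions. Each sequence of answers defines a bracket, and therefore
$$\log_2N_{[\,]}(m_i^{1/2})\le\sum_{j=1}^i4^jm_{j-1}.\tag{12}$$
If $m_j\le a2^{-j}$ for all $j$, take the least $i$ with $a2^{-i}\le\varepsilon^2$. Then (12) gives $\log N_{[\,]}(\varepsilon)\le Ca^2\varepsilon^{-2}$. If the bound on $m_j$ holds only for large $j$, the same is true up to an additive constant. This completes (b).

The hypothesis of (c) says that the numbers $b_i=2^im_{i-1}$ are summable. By (12),
$$\int_0^1(\log N_{[\,]}(\varepsilon))^{1/2}\,d\varepsilon\le\sum_{i\ge1}\sum_{j=1}^i2^{j-i}(b_ib_j)^{1/2}\le2\sum_ib_i<\infty.$$
A finite bracketing integral implies (\*) for $\mathscr U$ (Ossiander (1987)). So $\mathscr U$ is pregaussian, and (a) applies. ∎

DeHardt's class on $E_k$ allows either direction of monotonicity in each variable. Up to an affine change of values it is the union of $2^k$ classes of this kind. It satisfies (\*) exactly when the condition in (a) holds for each of them.

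For mutually incomparable atoms of masses $p_i$, the condition in (c) is equivalent to $\sum p_i^{1/2}<\infty$, which is necessary and sufficient by Durst and Dudley (1980) and Borisov (1981). For Lebesgue measure on the unit square, a strip about the decreasing diagonal shows that $M(t)$ is at least of order $t^{1/2}$. Part (b) then recovers the failure of (\*) studied by Dudley (1982).

**THEOREM 4.** *A countable class $\mathscr C$ of measurable sets which is closed under finite unions and intersections satisfies* (\*) *if and only if it is pregaussian.*

PROOF. Suppose that $\mathscr C$ is pregaussian, and adjoin $\varnothing$ and $E$. Let its members determine an order, with $\mathscr M$ and $\mathscr U$ as above.

For this cost class, the functions $f_I$ in the proof of Lemma 1 take finitely many values in $[0,1]$ and have their upper level sets in $\mathscr C$. They are therefore convex combinations of indicators of members of $\mathscr C$. So the proof of Theorem 3(b) gives $M(t)\le C\,G(\mathscr C)\,t^{1/2}$.

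By the construction leading to (12), each $A\in\mathscr U$ is determined, up to arbitrarily small measure, by its trace on a finite set $Y$. For $x\in Y\cap A$ and $y\in Y\setminus A$, some $B_{xy}\in\mathscr C$ contains $x$ and not $y$. The set $\bigcup_x\bigcap_yB_{xy}$ lies in $\mathscr C$ and has the same trace on $Y$ as $A$. Thus $\mathscr C$ is dense in $\mathscr U$ in $L_2$.

It follows that $\mathscr M$ lies in the closed convex hull of $\mathscr C$ and is pregaussian. Theorem 1 gives (\*) for $\mathscr M$, and hence for $\mathscr C$. ∎

Finally, let $(E,d)$ be a separable metric space and $x_0\in E$. Denote the empirical measure by $\mu_n$ and the Kantorovich-Wasserstein distance by $\mathcal W_1$.

**COROLLARY.** *Suppose that $\int d(x,x_0)^2\,d\mu<\infty$, and let $\mathscr M$ be the class of all 1-Lipschitz functions vanishing at $x_0$. Then* (\*) *holds if and only if $\mathscr M$ is pregaussian. Moreover, the numbers $w_n=n^{1/2}\,\mathbb E\,\mathcal W_1(\mu_n,\mu)$ satisfy*
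$$w_n\le CG,\qquad w_m\le C\Big(w_n+\int d(x,x_0)\,d\mu\Big)\quad(m\le n).$$
*The sequence $w_n$ is bounded if $G<\infty$, and tends to infinity otherwise.*

PROOF. Take $\varphi_i=d(\cdot,x_i)$ for a dense sequence $x_i$, and $u=-l=d(\cdot,x_0)$. Then $c=d$, so $\mathscr M$ is a cost class. By Kantorovich-Rubinstein duality, $\sup_{f,g}\nu_n(f-g)=2n^{1/2}\mathcal W_1(\mu_n,\mu)$. The assertions follow from Theorems 1 and 2 and (11). ∎
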